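# Distribution-Free Limit Theorems for the Ratio of the Empirical Measure to the True Measure

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $\mathcal C$ be a countable class of sets. We study the extreme values of $P_n(C)/P(C)$ over the sets $C\in\mathcal C$ with $P(C)\ge a_n$, in the worst case over the laws $P$ for which $\mathcal C$ is a Glivenko–Cantelli class. Their almost sure behavior is governed by one combinatorial exponent $\kappa$. (1) If $\kappa=0$, Wellner's bounds at $na_n\sim d\log\log n$ hold for every such $P$. (2) Otherwise $\kappa\ge1$, and for finite $\kappa$ the exact worst-case limits are Wellner's, with $\kappa\log n$ in place of $\log\log n$. For distribution functions on $\mathbb R^p$, $\kappa=\lfloor p/2\rfloor$. (3) For each class of finite Vapnik–Chervonenkis dimension we give matching bounds on the sample size needed to keep the ratio on one side of a fixed level. In particular, for each nontrivial such class, the size of a random $a$-net is determined up to an absolute constant, and asymptotically exactly when it is of larger order than $1/a$.

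## 1. Introduction and Statement of Results

Let $X_1,X_2,\dots$ be independent with law $P$ on a measurable space $S$, and let $P_n$ be the empirical measure of $X_1,\dots,X_n$. For a countable class $\mathcal C$ of measurable sets and $a>0$, put
$$R_n^+(a)=1\vee\sup_{C\in\mathcal C,\ P(C)\ge a}\frac{P_n(C)}{P(C)},\qquad R_n^-(a)=1\wedge\inf_{C\in\mathcal C,\ P(C)\ge a}\frac{P_n(C)}{P(C)} .$$
Write $R_n^\pm=R_n^\pm(a_n)$. Let $h(x)=x\log x-x+1$, with $h(0)=1$. Denote by $\beta'_d>1$ and $\beta''_d<1$ the roots of $h=1/d$, with the conventions $\beta''_d=0$ for $d\le1$ and $\beta'_\infty=\beta''_\infty=1$.

For the intervals $[0,t]$, the uniform law, and $na_n=d\log\log n$, Wellner (1978) proved that
$$\limsup R_n^+=\beta'_d,\qquad \liminf R_n^-=\beta''_d\qquad\text{a.s.}\tag{1}$$
By the quantile transformation, these numbers bound the ratio for every distribution function on the line. Other classes have no such transformation. We ask which classes nevertheless obey the bounds (1) for every law, and what replaces (1) for the rest.

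Alexander (1987) and Giné and Koltchinskii (2006) developed ratio theorems for Vapnik–Chervonenkis (VC) classes, under conditions on a capacity function depending on $P$. Exact constants are known for particular classes and laws, such as intervals under the uniform law (Mason, Shorack and Wellner, 1983). The standard distribution-free inequalities use the VC dimension or the full shatter function; see Haussler and Welzl (1987), Komlós, Pach and Woeginger (1992), Li, Long and Srinivasan (2001), and Portier (2026). They have the right order for the worst class of a given dimension, but need not be sharp for a given class.

It turns out that one should count only the *small* subsets cut out by $\mathcal C$. The trace of $C$ on $x_1,\dots,x_m$ is $\{i\le m:x_i\in C\}$. Let $s_k(\mathcal C;x_1,\dots,x_m)$ be the number of distinct traces having at most $k$ elements, and define
$$\kappa=\sup_{k\ge1}\ \sup_{x_1,x_2,\ldots\in S}\ \limsup_{m\to\infty}\frac{\log^+ s_k(\mathcal C;x_1,\dots,x_m)}{\log m}.\tag{2}$$
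By Sauer's lemma, $\kappa$ is at most the VC dimension.

For $\lambda>1$, let $E_n(a,\lambda)$ be the event that $P_n(C)\ge\lambda P(C)$ for some $C\in\mathcal C$ with $P(C)\ge a$. For $0\le\lambda<1$, define it with $P_n(C)\le\lambda P(C)$ instead. Our upper bounds come from the following counterpart of Wellner's Lemma 1.

**Lemma 1.** *Let $0<a\le1$, $s\ge1$, and let $V\ge1$ be an integer. Suppose that, almost surely, $\mathcal C$ shatters no $V+1$ observations and $s_{2V}(\mathcal C;X_1,\dots,X_m)\le s$ for all $m\le 2V/a$. Then for $\lambda\ge0$, $\lambda\neq1$, and $0<\varepsilon<1$,*
$$\Pr(E_n(a,\lambda))\le s\,(K/\tau)^{5V}\exp\{-(1-\varepsilon)\,na\,h(\lambda)\},$$
*where $\tau=\varepsilon\min\{1,h(\lambda)/(1\vee\lambda)\}$ and $K$ is an absolute constant.*

Let $\mathcal P$ be the set of laws for which $\sup_{\mathcal C}|P_n-P|\to0$ a.s. It contains all discrete laws, and all laws if $\mathcal C$ is a VC class. The upper and lower limits below are a.s. constant by the Hewitt–Savage law.

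**Theorem 1.** *Either $\kappa=0$ or $\kappa\ge1$. If $\kappa=0$, $P\in\mathcal P$, and $na_n/\log\log n\to d\in(0,\infty]$, then*
$$\limsup R_n^+\le\beta'_d,\qquad\liminf R_n^-\ge\beta''_d\qquad a.s.$$

For the next theorem assume that, as the indices tend to infinity,
$$na_n=n^{o(1)},\qquad a_m/a_n\to1\ \text{ whenever }\ m/n\to1.\tag{3}$$

**Theorem 2.** *Suppose that (3) holds and $c_n\equiv na_n/\log n\to c\in[0,\infty]$. If $c=\infty$, suppose also that $\mathcal C$ is a VC class. Then*

(i) $\displaystyle\sup_{P\in\mathcal P}\limsup_{n\to\infty}c_n\,h(R_n^+)=\kappa$,

(ii) $\displaystyle\sup_{P\in\mathcal P}\limsup_{n\to\infty}c_n\,h(R_n^-)=\kappa\wedge c$.

*If $c<\kappa$, there is a discrete $P$ under which $R_n^-=0$ infinitely often a.s. If the suprema in (2) are attained, then one discrete $P$ attains those in* (i) *and* (ii) *for all the sequences $(a_n)$ considered.*

**Corollary 1.** *Under the assumptions of Theorem 2, let $1\le\kappa<\infty$.*

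(i) *If $na_n\sim d\kappa\log n$ with $0<d<\infty$, then*
$$\sup_{P\in\mathcal P}\limsup R_n^+=\beta'_d,\qquad \inf_{P\in\mathcal P}\liminf R_n^-=\beta''_d .$$

(ii) *If $c_n\to\infty$, then* $\sup_{P\in\mathcal P}\limsup\,(c_n/2)^{1/2}|R_n^\pm-1|=\kappa^{1/2}$.

(iii) *If $c_n\to0$, then* $\sup_{P\in\mathcal P}\limsup\,c_n\log(1/c_n)\,R_n^+=\kappa$.

*Remark 1.* These statements correspond to Wellner's Theorems 2, 1S and 3(ia). Theorem 2 also supplies a converse to Theorem 1. If $R_n^+\to1$ a.s. for every $P\in\mathcal P$ when $a_n=(\log n)/n$, then $\kappa=0$, and so $na_n/\log\log n\to\infty$ already suffices. No class has a distribution-free threshold strictly between the orders $\log\log n$ and $\log n$. The closest earlier result is a related gap between the learning rates $1/n$ and $(\log n)/n$, found without exact constants by Hanneke and Xu (2024). They also work with infinite sequences of points.

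**Theorem 3.** *For the lower orthants and for the closed half-spaces of $\mathbb R^p$, $\kappa=\lfloor p/2\rfloor$. For closed axis-parallel boxes, $\kappa=p$. In each case the parameters are taken rational, and the suprema in (2) are attained.*

*Example 1.* Let $F$ be any distribution function on $\mathbb R^p$, $p\ge2$, and let $na_n\sim d\lfloor p/2\rfloor\log n$. Right continuity allows us to pass from rational to real $t$, so almost surely
$$\beta''_d\le\liminf_n\inf_{F(t)\ge a_n}\frac{F_n(t)}{F(t)},\qquad\limsup_n\sup_{F(t)\ge a_n}\frac{F_n(t)}{F(t)}\le\beta'_d .$$
A single $F$, which may be taken absolutely continuous, gives equality on both sides for all $d$.

We turn to bounds that are uniform in $P$ at a fixed sample size. Let $\mathcal C$ have VC dimension $V$, $1\le V<\infty$. Let $n(a,\lambda,\delta)$ be the least positive integer $n_0$ such that $\Pr(E_n(a,\lambda))\le\delta$ for all $P$ and all $n\ge n_0$. Set
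$$\Phi(a)=\log\max\{s_{2V}(\mathcal C;x_1,\dots,x_m):\ m\le2V/a,\ x_1,\dots,x_m\in S\}.$$
A shattered set shows that $\Phi(a)\ge V\log2$ for $a\le 1$.

**Theorem 4.** *For $\lambda\ge0$, $\lambda\ne1$, and $0<\varepsilon<1$ there is a constant $K$, depending only on $\lambda$ and $\varepsilon$, such that for every such class, $0<a\le1/4$, and $0<\delta\le1-\varepsilon$,*
$$(1-\varepsilon)\Phi(a)-KV\ \le\ a\,h(\lambda)\,n(a,\lambda,\delta)\ \le\ (1+\varepsilon)\bigl(\Phi(a)+\log(1/\delta)\bigr)+KV .$$

The complement of $E_n(a,0)$ is the event that the sample is an *$a$-net*: it meets every $C\in\mathcal C$ with $P(C)\ge a$.

**Corollary 2.** *Let $\mathcal C$ have VC dimension $1\le V<\infty$ and contain a set other than $\emptyset$ and $S$. For $0<a\le1/4$ and $0<\delta\le1/3$,*
$$n(a,0,\delta)\asymp\frac{\Phi(a)+\log(1/\delta)}a$$
*with absolute constants. If $\Phi$ is unbounded, then for fixed $\lambda\neq1$ and $\delta\in(0,1)$,*
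$$n(a,\lambda,\delta)\sim\frac{\Phi(a)}{a\,h(\lambda)}\qquad(a\to0).$$

Now let $\mathcal H$ be a countable class of at least three sets, with VC dimension $V<\infty$. Let $n_{\mathcal H}(a,\delta)$ be the least sample size such that, for all $P$ and all $T\in\mathcal H$, with probability at least $1-\delta$ every $H\in\mathcal H$ agreeing with $T$ on the sample has $P(H\triangle T)<a$. Let $\Psi(a)$ be the maximum over $T\in\mathcal H$ of $\Phi(a)$ for the class $\{H\triangle T:H\in\mathcal H\}$.

**Corollary 3.** *For $0<a\le1/4$ and $0<\delta\le1/3$, we have $n_{\mathcal H}(a,\delta)\asymp(\Psi(a)+\log(1/\delta))/a$ with absolute constants. If $\Psi$ is unbounded, then $n_{\mathcal H}(a,\delta)\sim\Psi(a)/a$ as $a\to0$ with $\delta$ fixed.*

*Remark 2.* The study of $n_{\mathcal H}$ goes back to Blumer et al. (1989). Hanneke (2016) gave upper and lower bounds in terms of $V$ and the star number, which can differ by an unbounded factor. Counts of small traces are known in geometry as shallow-cell complexity (Chan et al., 2012). They and related local entropies give upper bounds up to constants; see Zhivotovskiy and Hanneke (2018) and Kupavskii and Zhivotovskiy (2020). To my knowledge, the exact leading constant and the matching lower bound for every class are new.

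*Example 2.* For the classes of Theorem 3, $\Phi(a)=\kappa\log(1/a)+O(1)$. For half-spaces with $p\ge2$ this gives
$$n(a,0,\delta)\sim\lfloor p/2\rfloor\,a^{-1}\log(1/a).$$
The general bound of Komlós, Pach and Woeginger (1992) has the VC dimension $p+1$ in place of $\lfloor p/2\rfloor$.

*Remark 3.* All the exact constants above are worst-case values over $P$; a particular law may behave better. Theorem 2 does not cover $a_n=n^{-\alpha}$ with $\alpha\ne1$, and Theorem 4 is not uniform as $\lambda\to1$.

## 2. Proofs

The first step shows that traces of size at most $2V$ control the number of larger traces. It combines the sampling method of Clarkson and Shor (1989) with the linear algebra proof of Sauer's lemma (Frankl and Pach, 1983). It is related to the shallow packing lemma (Dutta, Ezra and Ghosh, 2016).

**Lemma 2.** *Let $\mathcal F$ be a family of subsets of $\{1,\dots,M\}$, each of size at most $k$, which shatters no set of size $V+1$. Let $m\ge V\ge1$ and $L\ge\max\{M/m,\,11(k/V)^2\}$ be integers. Then on some set of at most $m$ indices, $\mathcal F$ has at least $\frac12(eL)^{-V}|\mathcal F|$ distinct traces of size at most $2V$.*

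*Proof.* The functions $\chi_I(F)=1\{I\subset F\}$ span $\mathbb R^{\mathcal F}$. If $|I|>V$, some $J\subset I$ is not a trace on $I$, so
$$\prod_{i\in J}\chi_{\{i\}}\prod_{i\in I\setminus J}(1-\chi_{\{i\}})=0\quad\text{on }\mathcal F .$$
This expresses $\chi_I$ through the $\chi_{I'}$ with $|I'|<|I|$. Hence there is a basis $\{\chi_I:I\in\mathcal B\}$ with $|\mathcal B|=|\mathcal F|$ and all $|I|\le V$.

For any set $Y$, the basis functions with $I\subset Y$ are linearly independent and depend only on $F\cap Y$. So $\mathcal F$ has at least $\#\{I\in\mathcal B:I\subset Y\}$ traces on $Y$.

Add unused indices until there are $Lm$, and let $Y$ be a uniformly chosen $m$-subset. For $I\in\mathcal B$ and $F\in\mathcal F$,
$$\Pr(I\subset Y)=\binom m{|I|}\Big/\binom{Lm}{|I|}\ge(eL)^{-V},$$
$$\Pr(|F\cap Y|\ge2V)\le\Bigl(\frac{ek}{2VL}\Bigr)^{2V}\le\Bigl(\frac{e^2}{44L}\Bigr)^V\le\tfrac12(eL)^{-V}.$$
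The expected number of traces of size at most $2V$ is therefore at least $\frac12(eL)^{-V}|\mathcal F|$. □

*Proof of Lemma 1.* We symmetrize with a long second sample, as in Devroye (1982). Two standard facts are used.

* A binomial law has a median between the floor and the ceiling of its mean (Kaas and Buhrman, 1980).
* A hypergeometric variable $Z$ satisfies $E\lambda^Z\le e^{(\lambda-1)EZ}$ for $\lambda\ge0$, where $0^0=1$ (Hoeffding, 1963, Theorem 4).

Put $\rho=1\vee\lambda$. For an integer $j\ge\rho na$, let $u=1+j/V$, $l=\lceil\rho u\rceil\le2\rho u$, and $M=ln$. We shall cover $E_n(a,\lambda)$ by events $G_j$. Given a subset of $\{1,\dots,M\}$, let $Z$ be the size of its intersection with a uniformly chosen $n$-subset. Thus $EZ$ is the size of the subset divided by $l$.

Suppose $\lambda>1$. Let $G_j$ be the event that some $C$ has $nP_n(C)=j$ and $nP(C)\le j/\lambda$. Condition on $X_1,\dots,X_n$ and take the first such $C$. With probability at least $1/2$, its trace on $X_1,\dots,X_M$ has size at most
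$$lj/\lambda+j+1\le3u^2V .$$
A trace of size at most $lj/\lambda+j+1$ has $EZ\le(j+V)/\lambda$, and so
$$\Pr(Z\ge j)\le\lambda^{-j}e^{(\lambda-1)EZ}\le e^{V}e^{-jh(\lambda)/\lambda}.$$

Suppose $\lambda<1$. Let $G_j$ be the event that some $C$ has $j-1<nP(C)\le j$ and $nP_n(C)\le\lambda j$. By the median bound and Markov's inequality, with conditional probability at least $1/4$ the trace of the first such $C$ on $X_1,\dots,X_M$ has size between $(l-1)(j-1)$ and $4lj\le8u^2V$. Such a trace has $EZ\ge j-2V$, and so
$$\Pr(Z\le\lambda j)\le\lambda^{-\lambda j}e^{-(1-\lambda)EZ}\le e^{2V}e^{-jh(\lambda)}.$$

In both cases $E_n(a,\lambda)\subset\bigcup_{j\ge\rho na}G_j$. Let $m=\lfloor2V/a\rfloor\ge V/a$, so that $M/m\le2u^2$. The hypotheses hold a.s. for every choice of distinct indices. Lemma 2, with $k=8u^2V$ and $L=\lceil704u^4\rceil$, therefore bounds the number of traces of size at most $k$ on $X_1,\dots,X_M$ by $2s(705eu^4)^V$.

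Permuting the $M$ observations at random and summing over these traces gives
$$\Pr(G_j)\le 8s(705e^3u^4)^Ve^{-jh(\lambda)/\rho}\le s(K_0u)^{4V}e^{-jh(\lambda)/\rho}$$
with $K_0$ absolute. Finally,
$$u^{4V}\le(8/\tau)^{4V}e^{\tau j/2},\qquad e^{-jh(\lambda)/\rho}\le e^{-(1-\varepsilon)nah(\lambda)}e^{-\tau j},\qquad\sum_{j\ge1}e^{-\tau j/2}\le2/\tau .$$
Summing over $j$ proves the lemma. □

The next lemma turns the condition (2) on individual sequences into the hypotheses of Lemma 1. Write $\mathcal C_b=\{C\in\mathcal C:P(C)\le b\}$.

**Lemma 3.** *Let $P$ be any law and let $\kappa<\theta<\infty$. There are $b>0$, $A\ge1$ and an integer $V\ge1$ such that, almost surely, $\mathcal C_b$ shatters no $V+1$ observations and*
$$s_{2V}(\mathcal C_b;X_1,\dots,X_m)\le Am^\theta\quad\text{for all }m.$$
*If $\kappa<1$, the conclusion also holds with $\theta=0$.*

*Proof.* We first prove the following claim.

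(∗) Let $k$ be fixed and $m_j\to\infty$. If, for all large $j$, $\mathcal C_{1/j}$ has with positive probability at least $N_j$ traces of size at most $k$ on $X_1,\dots,X_{m_j}$, then $\kappa\ge\liminf\log N_j/\log m_j$.

Since $\mathcal C$ is countable, there is a fixed family $\mathcal F_j\subset\mathcal C_{1/j}$ of $N_j$ sets whose traces are distinct and of size at most $k$ on an event $D_j\subset S^{m_j}$ of probability $q_j>0$. Choose $j_1<j_2<\cdots$ so that
$$m_{j_r}\ge\sum_{i<r}m_{j_i},\qquad \frac1{j_r}\sum_{i<r}\frac{m_{j_i}}{q_{j_i}}\le2^{-r-2}.$$
Draw a sequence of blocks, the $r$th with law $P^{m_{j_r}}(\cdot\mid D_{j_r})$. The expected fraction of members of $\mathcal F_{j_r}$ that meet an earlier block is at most $2^{-r-2}$. By Markov's inequality, with probability at least $1/2$ this fraction is at most $1/2$ for every $r$.

Concatenate the blocks of such a realization. The first $r$ blocks contain at most $2m_{j_r}$ points and carry at least $N_{j_r}/2$ traces of size at most $k$. This proves (∗).

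If for every $j$ the class $\mathcal C_{1/j}$ shattered $X_1,\dots,X_j$ with positive probability, then (∗) with $N_j=\binom jk$ would give $\kappa\ge k$ for every $k$. So there is a $V$ such that $\mathcal C_{1/V}$ a.s. shatters no $V$ observations. Fix it.

If $b=1/j$ and $A=j$ failed for every $j\ge V$, there would be $m_j$ with
$$\Pr\{s_{2V}(\mathcal C_{1/j};X_1,\dots,X_{m_j})>jm_j^\theta\}>0 .$$
Then $2^{m_j}>j$, and (∗) would give $\kappa\ge\theta$. This proves the first assertion.

Suppose now that no $b$ and $A$ work with $\theta=0$. Then for each $j\ge V$ and each $A$, with positive probability $\mathcal C_{1/j}$ has more than $A$ traces of size at most $2V$ on some initial segment of the sample. By the lemma of Erdős and Rado (1960), every sufficiently large family of sets of bounded size contains $j+1$ sets all of whose pairwise intersections are equal. At least $j$ of these sets have an element outside that common intersection. Choosing one such element from each yields $j$ observations on which every singleton is a trace.

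There are countably many choices of indices, so this event has positive probability for $X_1,\dots,X_j$. Now (∗), with $k=1$ and $N_j=m_j=j$, gives $\kappa\ge1$. □

For the lower bounds we must convert an arbitrary family of small traces, however heavily they overlap, into independent opportunities for a deviation. The next lemma does so with no first-order loss in the logarithm of their number.

**Lemma 4.** *Let $k,r$ be positive integers. Let $\mathcal F$ be a nonempty family of subsets, each of size at most $k$, of a set with at most $kr$ elements. There are disjoint subsets $B_1,\dots,B_k$ of that set, with $|B_i|\le r$, and numbers $w_i\ge0$ with sum $W$, such that*
$$\log|\mathcal F|\le W+2k\log(1+W/k)+8k\tag{4}$$
*and the following selection can be carried out.*

*At step $i=1,\dots,k$, a set of $e^{w_i}$ points of $B_i$ is offered, determined by the earlier choices, and one chooses one of these points or none. If $w_i=0$, then $B_i$ is empty and nothing is offered. Whatever the choices, some $F\in\mathcal F$ meets $B_1\cup\dots\cup B_k$ in exactly the chosen points.*

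*Proof.* Add unused points until there are $kr$, and partition them at random into parts $A_1,\dots,A_k$ of size $r$. A set of size at most $k$ has its points in distinct parts with probability at least $k!/k^k\ge e^{-k}$. Fix a partition for which at least $e^{-k}|\mathcal F|$ members of $\mathcal F$ have this property. Encode each as a word of length $k$ whose $i$th letter is its point in $A_i$, or a blank. Call this set of words $\mathcal W_k$.

Working backwards, we construct nonempty sets $\mathcal W_i$ of words of length $i$. Given $\mathcal W_i$, let $\mathcal U_q$ be the set of words of length $i-1$ whose number of extensions in $\mathcal W_i$ lies in $[2^q,2^{q+1})$. Since $\sum_{q\ge0}1/((q+1)(q+2))=1$, some $q$ satisfies
$$|\mathcal W_i|\le(q+1)(q+2)2^{q+1}|\mathcal U_q|.$$

If $q\le2$, put $B_i=\emptyset$, $w_i=0$ and $\mathcal W_{i-1}=\mathcal U_q$.

If $q\ge3$, put $w_i=(q-2)\log2$, and let $B_i$ contain each original point of $A_i$ independently with probability $1/2$. Call a word of $\mathcal U_q$ good if it has at least $2^{q-2}$ extensions by letters of $B_i$ and at least one extension by a letter outside $B_i$. Each word has at least $2^q-1\ge7$ nonblank extensions, so it is good with probability at least $1/2-2^{-7}>1/4$. Fix $B_i$ so that at least a quarter of $\mathcal U_q$ is good, and let $\mathcal W_{i-1}$ be the set of good words.

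In either case
$$|\mathcal W_i|\le512\,e^{w_i}(1+w_i)^2\,|\mathcal W_{i-1}|.$$
Multiplying these inequalities, and using $|\mathcal W_0|=1$ and the concavity of the logarithm, gives (4).

For the selection, start with the empty word. At step $i$, extend the current word of $\mathcal W_{i-1}$ to a word of $\mathcal W_i$. The offered points are $e^{w_i}$ letters of $B_i$ giving such an extension. Choosing none means extending by a letter outside $B_i$. □

Call a Poisson variable $\xi$ of mean $\mu>0$ *$\lambda$-extreme* if $\xi\ge\lambda\mu$ (when $\lambda>1$) or $\xi\le\lambda\mu$ (when $0\le\lambda<1$).

**Lemma 5.** *Suppose that $e^w$ is an integer and $\mu h(\lambda)\le(1-\eta)w$. Put $z=(1+\lambda)(\mu+1/\mu)$. The probability that none of $e^w$ independent copies of $\xi$ is $\lambda$-extreme is at most $\exp\{-e^{\eta w}/(8z^2)\}$.*

*Proof.* Stirling's inequality gives $\Pr(\xi=j)\ge e^{-\mu h(j/\mu)}/(e\sqrt{j+1})$. Take $j=\lceil\lambda\mu\rceil$ if $\lambda>1$, and $j=\lfloor\lambda\mu\rfloor$ if $\lambda<1$. Then $\sqrt{j+1}\le z$.

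Since $h'=\log$, the difference $\mu h(j/\mu)-\mu h(\lambda)$ is at most $\log(\lambda+1/\mu)$ in the first case, and at most $\int_0^{1\wedge\mu}\log(\mu/x)\,dx$ in the second. Both are at most $1+\log z$. So each copy is extreme with probability at least $e^{-\mu h(\lambda)}/(8z^2)$, and the lemma follows. □

In the constructions below, masses are assigned to the *indices* of a list of points. We sample indices and then observe the corresponding points, so repeated points cause no difficulty. When the sample size is an independent Poisson variable, the counts at different indices are independent Poisson variables.

As in Wellner's Lemmas 5 and 6, we shall use the monotonicity of $nP_n$. If $n'\le n\le n''$ and $a\le a_n$, then
$$R_n^+\le(n''/n')R_{n''}^+(a),\qquad R_n^-\ge(n'/n'')R_{n'}^-(a).\tag{5}$$

*Proof of Theorem 2.* Since $c_n=n^{o(1)}$ and $h'=\log$, for each fixed $\gamma>0$,
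$$0\le x_n,y_n\le n^{o(1)},\quad|x_n-y_n|\le n^{-\gamma+o(1)}\quad\Longrightarrow\quad c_n|h(x_n)-h(y_n)|\to0.\tag{6}$$

*Upper bounds.* We always have $c_nh(R_n^-)\le c_n$, so we may assume $\kappa<\infty$. Fix $P\in\mathcal P$ and $\kappa<\theta<\theta'$, and take $b,A,V$ from Lemma 3.

The sets with $P(C)>b$ contribute $o(1)$ to $c_nh(R_n^\pm)$. For $c<\infty$ this follows from $P\in\mathcal P$. For a VC class it follows from $\sup_{\mathcal C}|P_n-P|=O(\sqrt{(\log n)/n})$ a.s. (Vapnik and Chervonenkis, 1971). We may therefore replace $\mathcal C$ by $\mathcal C_b$.

Choose $\varepsilon>0$ with $\gamma\equiv(1-\varepsilon)\theta'-\theta>0$, and an integer $r>1/\gamma$. Let $n_i=i^r$, and let $\bar a_i$ be the minimum of $a_n$ on $[n_i,n_{i+1}]$. By (3), $a_n/\bar a_i\to1$ uniformly on this block.

Define $\lambda_i^+>1>\lambda_i^-\ge0$ by
$$n_i\bar a_i\,h(\lambda_i^\pm)=\theta'\log n_i .$$
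If the lower root does not exist, then $c_n\le\theta'+o(1)$ on the block and nothing more is needed for $R_n^-$. Both $h(\lambda_i^\pm)$ and $1\vee\lambda_i^\pm$ are $n_i^{o(1)}$. Lemma 1, with $s=A(2V/\bar a_i)^\theta$, gives
$$\Pr(E_{n_{i+1}}(\bar a_i,\lambda_i^+))+\Pr(E_{n_i}(\bar a_i,\lambda_i^-))\le n_i^{-\gamma+o(1)},$$
which is summable. Since $n_{i+1}/n_i=1+O(n_i^{-1/r})$, the Borel–Cantelli lemma together with (5) and (6) yields $\limsup c_nh(R_n^\pm)\le\theta'$ a.s. Let $\theta'\downarrow\kappa$.

*Construction of $P$.* Fix $k$ and a sequence $x_1,x_2,\dots$ for which the upper limit in (2) equals some $\theta>0$. Restrict $m$ to a subsequence along which this is a limit.

Let $f_m(i)$ be the fraction of the traces of size at most $k$ on $x_1,\dots,x_m$ that contain $i$. Passing to a further subsequence, we may assume that $f_m(i)\to f(i)$ for every $i$. By Fatou's lemma $\sum f(i)\le k$. Choose $m_0$ with $\sum_{i\ge m_0}f(i)<1/2$.

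For each fixed $M\ge m_0$ and all large $m$ in the subsequence, at least half of these traces avoid $[m_0,M]$. Hence there are at least
$$2^{-m_0}s_k(\mathcal C;x_1,\dots,x_m)=m^{\theta+o(1)}$$
sets of $\mathcal C$ that avoid $x_{m_0},\dots,x_M$ and have distinct traces of size at most $k$ on $(M,m]$.

Put $\pi_1=1/2$. Given $m_{j-1}$ and $\pi_j$, apply Lemma 4, with $r=m_j$, to such a family of traces on the block $(m_{j-1},m_j]$. Each $w_i$ is at most $\log m_j$. By (4), we can take $m_j$ so large that $W>0$ and
$$(1-1/j)\theta\log m_j\le W\le k\log m_j,\qquad \log(1/\pi_j)\le(\log m_j)/j .$$
Here $W$, $w_i$ and $B_i$ depend on $j$.

Set $t_j=\pi_j/m_j$ and $\pi_{j+1}=t_j^2/2$. Give each index in $B_i$ mass $t_jw_i/W$, and give the other indices of the block mass zero. Block $j$ then has mass at most $\pi_j$, and all later blocks together have mass at most $t_j^2$. The total is at most one; put the remaining mass on the index $m_0$. This defines a discrete law $P$ that does not depend on $(a_n)$.

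*Lower bounds.* Fix $0<\eta<1/2$. Let $n=n(j)$ be the first integer with $a_n\le(1-\eta)t_j$. By (3), as $j\to\infty$,
$$a_n\sim(1-\eta)t_j,\qquad\log n\sim\log m_j,\qquad nt_j=n^{o(1)} .$$
Let $\lambda$ solve $nt_jh(\lambda)=(1-\eta)W$, with $\lambda>1$ for part (i) and $\lambda<1$ for part (ii). If there is no root below one, take $\lambda=0$ in part (ii). In all cases $\lambda\le n^{o(1)}$.

Consider the first $\nu$ observations, where $\nu$ is an independent Poisson variable. Its mean is $n'=n-n^{2/3}$ in part (i) and $n'=n+n^{2/3}$ in part (ii). Carry out the selection of Lemma 4 in block $j$. At steps with $w_i<\eta W/k$, choose nothing. At the other steps, choose an offered index whose count is $\lambda$-extreme, if there is one.

At one of the latter steps, the offered counts are independent of the earlier steps and have mean $\mu_i=n't_jw_i/W=n^{o(1)}$. For large $j$ we have $\mu_ih(\lambda)\le(1-\eta/2)w_i$, and $w_i$ is at least a constant multiple of $\log n$. By Lemma 5, all these steps succeed with probability tending to one.

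The chosen indices then have total mass between $(1-\eta)t_j$ and $t_j$. The corresponding set $C$ contains no other index of positive mass up to $m_j$. Thus $P(C)\ge a_n$, and $P(C)$ exceeds the chosen mass by at most $t_j^2$.

With probability tending to one, $\nu\le n$ in part (i) and $\nu\ge n$ in part (ii). Also, since $nt_j^2\to0$, with probability tending to one none of the first $n$ observations falls in a later block. On these events,
$$\frac{P_n(C)}{P(C)}\ge\lambda(1-O(n^{-1/3}))\ \text{ in (i)},\qquad \frac{P_n(C)}{P(C)}\le\lambda(1+n^{-1/3})\ \text{ in (ii)}.$$
Events whose probabilities tend to one occur infinitely often a.s. Moreover $c_nh(\lambda)\ge(1-\eta)^2\theta-o(1)$ when $\lambda$ is a root, and $c_nh(\lambda)=c_n$ otherwise. Using (6) and letting $\eta\downarrow0$, we obtain
$$\limsup c_nh(R_n^+)\ge\theta,\qquad\limsup c_nh(R_n^-)\ge\theta\wedge c\qquad\text{a.s.}$$

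If $c<\theta$ and $\eta$ is small, then $\lambda=0$ in part (ii) for all large $j$, so $R_n^-=0$ infinitely often. Taking the supremum over $k$ and the sequence completes the proof. □

*Proof of Theorem 1.* We prove the two bounds assuming only $\kappa<1$. By monotonicity in $a_n$ it suffices to treat $d<\infty$. Take $b,A,V$ from Lemma 3 with $\theta=0$. The ratios for sets with $P(C)>b$ tend to one uniformly, so we may replace $\mathcal C$ by $\mathcal C_b$.

Let $dh(\lambda)>1$, and choose $\alpha>1$ and $\varepsilon>0$ with $(1-\varepsilon)dh(\lambda)>\alpha$. Put $n_i=\lfloor\alpha^i\rfloor$, and let $\bar a_i$ be the minimum of $a_n$ on $[n_i,n_{i+1}]$. Then $n_i\bar a_i\ge(d/\alpha-o(1))\log i$.

By Lemma 1 with $s=A$, the probabilities of $E_{n_i}(\bar a_i,\lambda)$ and $E_{n_{i+1}}(\bar a_i,\lambda)$ are summable. By (5), almost surely $\limsup R_n^+\le\alpha\lambda$ if $\lambda>1$, and $\liminf R_n^-\ge\lambda/\alpha$ if $\lambda<1$. Let $\alpha\downarrow1$, and let $\lambda$ tend to the relevant root. For $d\le1$ the lower bound is trivial.

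In particular, if $\kappa<1$ and $a_n=(\log n)/n$, then $R_n^+\to1$ a.s. for every $P\in\mathcal P$. By Theorem 2(i) this forces $\kappa=0$. □

*Proof of Corollary 1.* Part (i) follows from Theorem 2 and the strict monotonicity of $h$ on each side of one. For (ii), use $h(1+x)\sim x^2/2$ as $x\to0$. For (iii), use $c\,h\bigl(x/(c\log(1/c))\bigr)\to x$ as $c\to0$, for each $x>0$. □

*Proof of Theorem 3.* Put $q=\lfloor p/2\rfloor$. Clarkson and Shor (1989) showed that, for fixed $k$, half-spaces cut out $O(m^q)$ subsets of size at most $k$ from $m$ points of $\mathbb R^p$. General position is no restriction, because every trace can be strictly separated and so survives a small perturbation.

Orthant traces reduce to half-space traces, as in Pach and Tardos (2013). Replace each coordinate by its rank $r_i$ among the distinct values of that coordinate. For integers $t_i$, the inequalities $r_i\le t_i$ all hold exactly when
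$$\sum_i(p+1)^{r_i-t_i}\le p,$$
which is a linear condition on the vector $((p+1)^{r_i})_i$. Boxes reduce to orthants in $\mathbb R^{2p}$ under $x\mapsto(x,-x)$. This gives the upper bounds.

For the lower bounds, let $e_i$ be the unit vectors and let $l$ range over the positive integers.

* *Half-spaces.* Use the points $(l,l^2,\dots,l^p)$. The condition $\prod_{i\le q}(l-l_i)^2\le0$ is linear in these coordinates and selects any prescribed $q$ points.
* *Orthants.* Use $x_{i,l}=le_{2i-1}+l^{-1}e_{2i}$ for $i\le q$. The orthant with corner $\sum_ix_{i,l_i}$ contains exactly $x_{1,l_1},\dots,x_{q,l_q}$.
* *Boxes.* For $p\ge2$ use $x_{i,l}=le_i-l^{-1}e_{i+1}$, with $i$ taken modulo $p$. The box $\prod_i[-1/l_{i-1},l_i]$ contains exactly $x_{1,l_1},\dots,x_{p,l_p}$. For $p=1$ use singletons.

Listing the points in order of $l$ gives matching lower bounds, both for $\kappa$ and for $\Phi$ in Example 2.

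For the last assertion of Example 1, apply the construction in Theorem 2 to the subclass of orthants just listed. Then spread the mass of $x_{i,l}$ uniformly over the box with sides $(l-\frac12,l)$ and $(\frac1{l+1},\frac1l)$ in coordinates $2i-1$ and $2i$, and $(-1,0)$ in the other coordinates. A listed orthant contains this box if it contains $x_{i,l}$, and is disjoint from it otherwise. The lower bounds are therefore unchanged. □

*Proof of Theorem 4.* The upper bound follows from Lemma 1, with $s=e^{\Phi(a)}$ and with $\varepsilon/(1+\varepsilon)$ in place of $\varepsilon$.

For the lower bound, take $m\le2V/a$ points carrying $e^{\Phi(a)}$ traces of size at most $2V$. If $m\le4V$, then $\Phi(a)\le4V\log2$ and there is nothing to prove. Otherwise some index lies in at most half of the traces. Set this index aside and discard the traces containing it.

Apply Lemma 4 to the remaining family, with $k=8V$ and $r=\lceil1/(4a)\rceil\le1/(2a)$. By (4),
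$$\Phi(a)\le(1+\varepsilon/2)W+K_\varepsilon V.\tag{7}$$

We shall choose first $\eta\in(0,1/2)$ small and then $w_0$ large, both depending only on $\lambda$ and $\varepsilon$. Call step $i$ active if $w_i\ge w_0$, and let $W'$ be the sum of the active $w_i$. Then $W'\ge W-8Vw_0$. If no step is active, (7) proves the bound, so assume $W'\ge w_0$.

Put $t=a/(1-\eta)$. Give each index in an active $B_i$ mass $tw_i/W'$. The total is at most $rt\le1$; give the rest to the index set aside. Let
$$n=\Bigl\lfloor\frac{(1-\varepsilon/2)W'}{a\,h(\lambda)}\Bigr\rfloor .$$
Put $n'=(1-\eta)n$ if $\lambda>1$ and $n'=(1+\eta)n$ if $\lambda<1$, and let $\lambda'=\lambda n/n'$. For small $\eta$, continuity of $h$ gives $n'th(\lambda')\le(1-\eta)W'$.

Take a sample of Poisson size $\nu$ with mean $n'$. At each active step choose an offered index with a $\lambda'$-extreme count, if there is one. Choose nothing otherwise.

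The means $\mu_i=n'tw_i/W'$ satisfy $\mu_ih(\lambda')\le(1-\eta)w_i$. For large $w_0$, the ratio $\mu_i/w_i$ is bounded above and below by positive constants depending only on $\lambda$. By Lemma 5, we can therefore take $w_0$ so large that each active step fails with probability at most $\eta\varepsilon/4$. By Markov's inequality, with probability at least $1-\varepsilon/4$ the failed steps have total weight at most $\eta W'$.

On this event the selected set $C$ has $P(C)\ge(1-\eta)t=a$. Every index of positive mass in its trace has an extreme count. So the number of the first $\nu$ observations in $C$ is at least $\lambda nP(C)$ if $\lambda>1$, and at most $\lambda nP(C)$ if $\lambda<1$.

For large $w_0$, $n$ is large. Chebyshev's inequality then shows that, with probability at least $1-\varepsilon/4$, we have $\nu\le n$ in the first case and $\nu\ge n$ in the second. Hence $\Pr(E_n(a,\lambda))\ge1-\varepsilon/2>\delta$, and so $n(a,\lambda,\delta)\ge n+1$. Together with (7), this gives
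$$a\,h(\lambda)\,n(a,\lambda,\delta)\ge(1-\varepsilon/2)W'\ge(1-\varepsilon)\Phi(a)-KV.\qquad\square$$

*Proof of Corollaries 2 and 3.* The function $\Phi$ is monotone, so if it is unbounded it tends to infinity as $a\to0$. The asymptotic formula in Corollary 2 then follows from Theorem 4. So does the upper bound, because $V\le\Phi(a)/\log2$.

For the lower bound write $N=n(a,0,\delta)$. Theorem 4 gives $aN\ge\frac12\Phi(a)-KV$ with $K$ absolute. We add two classical estimates (Blumer et al., 1989; Ehrenfeucht et al., 1989).

First, take $C\ne\emptyset,S$ in $\mathcal C$. Put mass $a$ at a point of $C$ and mass $1-a$ at a point outside it. Then $(1-a)^N\le\delta$, so $aN\ge\frac12\log(1/\delta)\ge\frac12$.

Second, if $V\ge2$, put mass $2a/(V-1)$ on each of $V-1$ points of a shattered set, and the remaining mass on its last point. If $n\le(V-1)/(8a)$, then with probability at least $1/2$ at most half of the light points are observed. The unobserved ones have mass at least $a$ and are cut out by a member of $\mathcal C$. Hence $aN\ge(V-1)/8$.

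The three estimates together prove Corollary 2.

For $T\in\mathcal H$, the class $\{H\triangle T:H\in\mathcal H\}$ has VC dimension $V$ and contains a set other than $\emptyset$ and $S$. The number $n_{\mathcal H}(a,\delta)$ is the maximum of $n(a,0,\delta)$ over these classes. Since the constants in Theorem 4 and Corollary 2 do not depend on the class, Corollary 3 follows. □
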